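# Asymptotic Properties of the Doss-Transformed Euler Scheme: A Necessary and Sufficient Condition for Order One

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines when the Euler scheme, applied after a Doss transformation, converges at the rate $1/N$. We consider equations in any dimension with unit volatility and a time-homogeneous Borel drift of at most linear growth. The decisive condition is that the drift agree locally with Sobolev $H^1$ functions outside open sets of arbitrarily small capacity. When it holds, we derive the functional limit law of the normalized error for every starting point outside a set of capacity zero. When it fails, no estimator built from $N$ values of the Brownian motion at deterministic times attains the rate $1/N$ in probability, from any starting point or along any subsequence. In dimension one the condition is membership in $H^1_{loc}$, and there are no exceptional starting points. For a constant but possibly degenerate volatility, we obtain the limit law for $C^1$ drifts of at most linear growth.

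**Keywords:** Euler scheme, Doss transformation, asymptotic error distribution, lower bounds, capacity.

## 1 Introduction

Simulation methods for pricing, hedging and portfolio choice start from a numerical solution of a stochastic differential equation (SDE)

$$dS_v=A(S_v)\,dv+B(S_v)\,dW_v. \tag{1}$$

With $N$ steps, the error of the Euler scheme is typically of order $N^{-1/2}$, and its limit law is known from Kurtz and Protter (1991) and Jacod and Protter (1998). Detemple, Garcia and Rindisbacher (2003), hereafter DGR, apply the scheme after the change of variables of Doss (1977), which makes the volatility constant. Their Theorem 2 states that the rate improves to $1/N$ and identifies a non-centered limit. This limit involves second derivatives of the transformed drift, which interpolated volatilities and threshold models do not provide. Our purpose is to find exactly how much regularity the faster rate requires.

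The most general limit theorems at this rate that we know of are due to Hirokane (2026). They allow semimartingale noise with jumps, which we do not treat. For Brownian noise they require a $C^1$ drift whose derivative is locally Lipschitz or, in the nondegenerate case, locally in a Sobolev space $W^{1,p}$. For the related problem of approximating $\int f(W_v)\,dv$ by a Riemann sum, Altmeyer (2023) needs only $f\in H^1$. His result holds at a fixed time and requires a bounded initial density when $d\ge2$. For rougher drifts, Dareiotis, Gerencsér and Lê (2023a,b) give upper bounds of order below one, and a limit theorem at the scale $N^{-1/2}$.

Lower bounds are known for particular scalar drifts. Müller-Gronbach and Yaroslavtseva (2023) prove that the order is at most $3/4$ for piecewise smooth drifts with a jump. Ellinger, Müller-Gronbach and Yaroslavtseva (2024, 2025) construct hard examples in fractional Sobolev and Hölder classes. These bounds are quantitative, but they do not say which drifts admit the rate $1/N$.

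We answer this question for unit volatility and Borel drifts of at most linear growth, in every dimension. Call the drift *quasi-$H^1$* if it agrees locally with $H^1$ functions outside open sets of arbitrarily small capacity. For such a drift, the limit theorem of DGR holds at the level of processes, for all starting points outside a set of capacity zero (Theorem 1). Conversely, suppose that some estimator using $N$ Brownian values at deterministic times has a terminal error of order $1/N$ in probability, for a single starting point and along a single subsequence. Then the drift is quasi-$H^1$ (Theorem 3). DGR also allow a degenerate constant volatility. In that case we prove the limit theorem for $C^1$ drifts of at most linear growth (Theorem 2).

Section 2 gives the limit laws and section 3 the converse. Section 4 applies the results to scalar volatility models and to singular multivariate drifts. Section 5 concludes. The proofs are in appendix A.

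## 2 Asymptotic laws of the transformed Euler scheme

We first recall the result for smooth drifts (subsection 2.1). We then treat irregular drifts (subsection 2.2) and degenerate noise (subsection 2.3).

### 2.1 Euler approximation with a smooth drift

Suppose that $G$ is a smooth invertible map with $\partial G=B\circ G$. Then $X=G^{-1}(S)$ solves

$$dX_v=b(X_v)\,dv+dW_v,\qquad X_0=x_0\in\mathbb R^d, \tag{2}$$

where $b$ is the function denoted $\hat A$ in DGR. We take (2) as our starting point. Put $h=T/N$, $t_k=kh$ and $\eta(v)=h\lfloor v/h\rfloor$. The Euler scheme is

$$X^N_t=x_0+\int_0^t b(X^N_{\eta(v)})\,dv+W_t. \tag{3}$$

The symbol $\Rightarrow$ denotes stable convergence, that is, convergence in law jointly with $W$. Processes are viewed in $C[0,T]$. Let $Z$ be a Brownian motion independent of $W$, and let the matrix $\Omega$ solve

$$d\Omega_v=\partial b(X_v)\Omega_v\,dv,\qquad \Omega_0=I.$$

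For smooth $b$, Theorem 2 of DGR can be written as $h^{-1}(X^N_T-X_T)\Rightarrow U_T$, with

$$U_T=-\Omega_T\int_0^T\Omega_v^{-1}\Big(\tfrac12\,d[b(X_v)]+\tfrac1{\sqrt{12}}\,\partial b(X_v)\,dZ_v\Big). \tag{4}$$

Second derivatives appear when $d[b(X)]$ is expanded by Itô's formula. They contribute $\frac14\Delta b(X_v)\,dv$ to the bracket. The DGR working paper prints this term with a different factor; the form (4) agrees with Hirokane (2026).

### 2.2 Euler approximation with an irregular drift

From now on $b$ is Borel and $|b(x)|\le C(1+|x|)$. Equation (2) then has a unique strong solution (Veretennikov (1981)), whose law on $[0,T]$ is equivalent to that of $x_0+W$.

We identify each locally integrable function with its precise representative. This is the limit of its averages over shrinking balls, and zero where that limit does not exist. The choice affects only the first step of (3).

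Let $H^1=W^{1,2}(\mathbb R^d)$. The capacity of an open set $O$ is

$$\operatorname{Cap}(O)=\inf\{\|w\|_{H^1}^2:\ w\ge1\text{ a.e. on }O\},$$

and the capacity of any set is the infimum over its open neighborhoods. A property holds for *quasi-every* point if it holds outside a set of capacity zero. Such sets have Lebesgue measure zero, and they are empty when $d=1$.

**Definition:** *The drift $b$ is quasi-$H^1$ if, for every ball $\mathcal B$ and every $\varepsilon>0$, there are an open set $O$ with $\operatorname{Cap}(O)<\varepsilon$ and a function $g\in H^1$ such that $b=g$ a.e. on $\mathcal B\setminus O$.*

We set $\partial b=\partial g$ on $\mathcal B\setminus O$. This defines $\partial b$ almost everywhere, because weak gradients agree a.e. where the functions agree. The class is a Lusin-type version of the fine local Sobolev spaces of potential theory (see Kilpeläinen and Malý (1992)). It contains $H^1_{loc}$. It equals $H^1_{loc}$ when $d=1$, where nonempty sets have capacity bounded below.

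**Theorem 1:** *Suppose that $b$ is quasi-$H^1$. For quasi-every $x_0$ and every $T>0$, the path $t\mapsto b(X_t)$ is a.s. continuous, $\int_0^T|\partial b(X_v)|^2dv<\infty$ a.s., and $h^{-1}(X^N-X)\Rightarrow U$, where*

$$U_t=\tfrac12\Omega_t\,b(x_0)-\tfrac12 b(X_t)-\Omega_t\int_0^t\Omega_v^{-1}\partial b(X_v)\Big(\tfrac12 b(X_v)\,dv+\tfrac1{\sqrt{12}}\,dZ_v\Big). \tag{5}$$

*The conclusion holds for every $x_0$ if $d=1$, or if $d\ge2$ and $b\in W^{1,p}_{loc}$ for some $p>d$.*

Formula (5) is (4) after an integration by parts. It remains meaningful when $b(X)$ is not a semimartingale. Every locally Lipschitz drift of linear growth is covered, from every starting point.

The exceptional set cannot be dropped in general. For $b(x)=x/|x|$, $d\ge2$ and $x_0=0$, the path $b(X_t)$ is discontinuous at $t=0$.

### 2.3 Euler approximation with degenerate noise

For their portfolio application, DGR replace $W$ in (2) by $\hat BW$, with $\hat B$ a constant matrix that may be singular. The noise then need not regularize the drift, but one continuous derivative still suffices.

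**Theorem 2:** *Replace $W$ by $\hat BW$ in (2) and (3), where $\hat B$ is any constant $d\times d$ matrix. Suppose that $b$ is $C^1$ and of at most linear growth. Then, for every $x_0$ and $T$, $h^{-1}(X^N-X)\Rightarrow U$, where $U$ is given by (5) with $\hat B\,dZ$ in place of $dZ$.*

Both theorems carry over to the original variables by the delta method.

**Corollary 1:** *Under the conditions of Theorem 1 or 2, if $S=G(X)$ with $G\in C^1$, then $h^{-1}(G(X^N_T)-S_T)\Rightarrow\partial G(X_T)U_T$.*

## 3 A comparison with all schemes on deterministic grids

One might hope that a better scheme, or a better grid, recovers the rate $1/N$ outside the quasi-$H^1$ class. The next result rules this out. An *$N$-point estimator* is a random vector

$$\xi_N=\phi_N(W_{s_1},\dots,W_{s_N}),$$

where $\phi_N$ is any Borel function and the times $s_i\in[0,T]$ are deterministic. Both may depend on $N$, $b$ and $x_0$.

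**Theorem 3:** *Consider (2), with $b$ Borel and of at most linear growth. Suppose that, for some $x_0$ and some $T>0$, there are $N$-point estimators such that $N(\xi_N-X_T)$ is tight along an infinite sequence of integers $N$. Then $b$ is quasi-$H^1$.*

Since $X^N_T$ is an $N$-point estimator, Theorems 1 and 3 combine into a characterization.

**Corollary 2:** *For (2), with $b$ Borel and of at most linear growth, the following are equivalent:*

1. *$b$ is quasi-$H^1$;*
2. *for quasi-every $x_0$ and every $T$, $N(X^N-X)$ converges stably in $C[0,T]$;*
3. *for some $x_0$ and $T$, some $N$-point estimators have an error of order $1/N$ in probability along a subsequence.*

*If these fail, then $N\inf_{\xi_N}\mathbf E|\xi_N-X_T|\to\infty$ for every $x_0$ and $T$.*

Thus, if any such method attains the rate $1/N$ from one starting point, the Euler scheme attains it from quasi-every starting point. The restriction to deterministic times matters: Yaroslavtseva (2022) reaches order one for piecewise smooth scalar drifts by adaptive sampling.

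## 4 Applications

### 4.1 Scalar volatility models

In dimension one the transformation is always available when $B$ is positive. The criterion can then be read off the original coefficients.

**Corollary 3:** *In (1), let $d=1$ and let $A$ be Borel with at most linear growth. Let $B$ be Lipschitz, bounded and bounded away from zero. Fix $S_0$ and $T$. The following are equivalent:*

1. *$A/B-B'/2$ belongs to $H^1_{loc}$;*
2. *$N(G(X^N_T)-S_T)$ converges in law;*
3. *$N(\xi_N-S_T)$ is tight along a subsequence, for some $N$-point estimators $\xi_N$.*

*If $A$ is locally Lipschitz, condition 1 says that $B''\in L^2_{loc}$.*

For example, let $A=0$. A volatility with a kink, such as $B(x)=1+\min(|x|,1)$, excludes the rate $1/N$ for every $N$-point estimator. So does a $C^1$ volatility equal to $1+|x|^{3/2}$ near the origin. The $C^1$ assumption under which DGR review the untransformed scheme therefore does not guarantee the rate $1/N$ after transformation.

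### 4.2 Singular multivariate drifts

When $d\ge2$, the condition is strictly weaker than $H^1_{loc}$. Let $(q_j)$ be distinct points that are dense in the plane, and put

$$b(x)=\sum_{j\ge1}2^{-j}\frac{x-q_j}{|x-q_j|}.$$

On small circles around $q_j$, the oscillation of $b$ stays above $2^{-j}$. Its Dirichlet integral near $q_j$ is thus at least a multiple of $\int_0dr/r=\infty$, so $b$ is in $H^1$ on no open set.

Now remove the discs with centers $q_j$ and radii $r_j=\exp(-2^j/\varepsilon)$. Their capacities sum to $O(\varepsilon)$. Replacing $|x-q_j|$ by $\max(|x-q_j|,r_j)$ changes nothing outside the discs, and the $j$th term then has local $H^1$ norm $O(2^{-j/2}\varepsilon^{-1/2})$. Hence $b$ is quasi-$H^1$, and Theorem 1 applies.

Singularities along hyperplanes behave differently. Choose $w_n\ge1$ on the exceptional open sets, with $\sum_n\|w_n\|_{H^1}^2<\infty$. By Fubini's theorem, $w_n\to0$ uniformly on almost every line parallel to a given axis. A quasi-$H^1$ drift is therefore in $H^1_{loc}$ on almost every such line. It follows that a jump across a hyperplane excludes the rate $1/N$. It also follows that $b(x)=|x_1|^\alpha e_1$, with $0<\alpha\le1$, admits this rate exactly when $\alpha>1/2$.

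## 5 Conclusion

For unit volatility and time-homogeneous drifts of at most linear growth, the quasi-$H^1$ property is necessary and sufficient for the limit theorem of DGR to hold from quasi-every starting point. It is also necessary for any scheme on a deterministic grid to reach the rate $1/N$. When the property fails, our results do not identify the slower rate. For degenerate noise we give only a sufficient condition.

## 6 Appendix A: proofs

Lemmas 1–4 lead to Theorems 1 and 2, and Lemmas 5–8 lead to Theorem 3.

Write $Y=x_0+W$. Let $p_v$ be the heat kernel, $P_v$ the heat semigroup, and $Mf$ the centered Hardy–Littlewood maximal function of $|f|$. Constants $C$ do not depend on $N$, and we assume $h\le1$. Define

$$\Gamma(r)=\begin{cases}1,&d=1,\\ 1+\log^+(1/r),&d=2,\\ 1+r^{2-d},&d\ge3,\end{cases}\qquad \mathcal E(f)=\int\Gamma(|x-x_0|)\,|\partial f(x)|^2dx.$$

For a path $y$ started at $x_0$, put

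$$I^N_t(f,y)=\int_0^t\big(f(y_v)-f(y_{\eta(v)})\big)dv,$$

$$I_t(f,y)=\tfrac12\big(f(y_t)-f(x_0)\big)+\tfrac1{\sqrt{12}}\int_0^t\partial f(y_v)\,dZ_v.$$

We use four known facts.

- **(F1)** $M$ is bounded on $L^q$ for $q>1$, and on $H^1$ (Kinnunen (1997)). The set $\{Mf>a\}$ is open, so its capacity is at most $Ca^{-2}\|f\|_{H^1}^2$.
- **(F2)** Let $O_m$ be decreasing open sets with $\operatorname{Cap}(O_m)\to0$. For quasi-every $x_0$ and every $T$, the path $Y[0,T]$ a.s. misses $O_m$ for large $m$ (Fukushima, Oshima and Takeda (2011), section 4.2).
- **(F3)** If $\phi\in L^1$, then $\int\Gamma(|x-x_0|)|\phi(x)|\,dx<\infty$ for quasi-every $x_0$ (Landkof (1972)).
- **(F4)** Let $f\in C^2$, and let $y$ be an Itô process with bounded drift and constant volatility $\hat B$. Then $h^{-1}I^N(f,y)\Rightarrow I(f,y)$, with $\hat B\,dZ$ in place of $dZ$ (Jacod and Protter (2012), Theorem 6.1.2).

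Suppose that $X'=x+W+\int_0^\cdot\beta_v\,dv$, with $\beta$ adapted and bounded. Girsanov's theorem and the Cauchy–Schwarz inequality give

$$\mathbf E\int_0^T|\phi(X'_v)|\,dv\le C\Big(\int_0^TP_v|\phi|^2(x)\,dv\Big)^{1/2}, \tag{6}$$

where $C$ depends only on $T$ and the bound on $\beta$. We also have $\int_0^TP_v|\partial f|^2(x_0)\,dv\le C\mathcal E(f)$.

Call $x_0$ *regular* for $g\in H^1$ if there are $g_j\in C_c^\infty$ such that

$$\mathcal E(g-g_j)\to0,\qquad \sup_{t\le T}M(g-g_j)(Y_t)\to0\quad\text{a.s., for every }T. \tag{7}$$

If $M(g-g_j)(x)\to0$, then $x$ is a Lebesgue point of $g$ and $|g-g_j|(x)\le M(g-g_j)(x)$. Hence (7) implies that $g_j(Y)\to g(Y)$ uniformly on $[0,T]$, and that $g(Y)$ is continuous.

**Lemma 1:** *(a) Quasi-every point is regular for $g\in H^1$. Every point is regular if $g\in W^{1,p}$ has compact support and $p>d\ge2$.*

*(b) If $b$ is quasi-$H^1$, there are bounded, compactly supported $g_n\in H^1$ and decreasing open sets $O_n$ with $\operatorname{Cap}(O_n)\to0$, such that $b=g_n$ at every point of $\{|x|<n\}\setminus O_n$.*

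**Proof of Lemma 1:** (a) Choose $g_j$ with $\|g-g_j\|_{H^1}\le4^{-j}$. By (F1), the open sets $\bigcup_{j\ge m}\{M(g-g_j)>2^{-j}\}$ have capacities tending to zero. Then (F2) gives the second half of (7). Applying (F3) to $\sum_j|\partial(g-g_j)|^2$ gives the first half.

In the $W^{1,p}$ case, take mollifications. They converge uniformly, and $\mathcal E(g-g_j)\to0$ by Hölder's inequality.

(b) Take $g$ and $O$ as in the definition, for an open ball $\mathcal B$. After truncation and multiplication by a cutoff, $g$ is bounded with compact support. Choose $w\in H^1$ of small norm with $w\ge1$ a.e. on $O$.

By (F1) and the construction in (a), outside an open set of small capacity every point is a Lebesgue point of $w$ at which $Mw\le1/2$. The set $O$ has density zero at such a point. Since $b-g$ is locally bounded, the precise representatives of $b$ and $g$ agree at such points of $\mathcal B$.

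Do this for the ball of radius $n$, with an exceptional open set $O'_n$ of capacity at most $2^{-n}$. Then put $O_n=\bigcup_{m\ge n}O'_m$. ∎

The next lemma splits the error of one step into a centered term and a telescoping term. This is the martingale decomposition of Gordin (1969), with the Poisson equation solved explicitly.

**Lemma 2:** *There are an even kernel $K$ with an integrable radially decreasing majorant, and a finite measure $\varpi$ with moments of all orders, with the following property. Let $\omega$ be a standard Brownian motion, let $\phi$ be bounded and Borel, and put $\psi=\phi-K*\phi$. Then*

$$\int_0^1\big(\phi(\omega_v)-\phi(0)\big)dv=D+\psi(\omega_1)-\psi(0),$$

*where $\mathbf ED=0$ and $\mathbf E|D|^2\le\int|\phi(y)-\phi(0)|^2\varpi(dy)$.*

**Proof of Lemma 2:** For a frequency $\theta\in\mathbb R^d$, put

$$z=|\theta|^2/2,\qquad \ell=\frac1z-\frac1{e^z-1},\qquad q=\frac{1-e^{-z}}z.$$

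Direct computation gives

$$q-e^{-z}(1-\ell)-\ell=0. \tag{8}$$

Here $q$ is the Fourier transform of $\int_0^1p_v\,dv$, and $e^{-z}(1-\ell)$ is a Schwartz function of $\theta$. So $\ell$ is the Fourier transform of a kernel $K$ with the stated properties and with moments of all orders.

The identity in the lemma holds with $D=\int\phi\,d\pi$, where

$$\pi(dy)=\int_0^1\delta_{\omega_v}(dy)\,dv-\delta_{\omega_1}(dy)+K(y-\omega_1)\,dy-K(y)\,dy.$$

The Fourier transform of $\mathbf E\pi$ is the left side of (8), so $\mathbf E\pi=0$. The measure $\pi$ has total mass zero and total variation at most $c_0=2+2\|K\|_1$. The Cauchy–Schwarz inequality gives the last claim with $\varpi=c_0\mathbf E|\pi|$. ∎

**Lemma 3:** *If $g\in H^1$ is bounded and $x_0$ is regular for $g$, then $h^{-1}I^N(g,Y)\Rightarrow I(g,Y)$.*

**Proof of Lemma 3:** Let $f=g-g_j$, with $g_j$ as in (7). Apply Lemma 2 on the $k$th step, with $\phi(y)=f(Y_{t_k}+\sqrt h\,y)$. This gives

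$$h^{-1}\big(I^N_{t_{k+1}}(f,Y)-I^N_{t_k}(f,Y)\big)=D_k+\psi(Y_{t_{k+1}})-\psi(Y_{t_k}).$$

The $D_k$ are martingale differences, and $\psi=f-K_h*f$ with $K_h=h^{-d/2}K(\cdot/\sqrt h)$. We have $|K_h*f|\le CMf$ everywhere, and $|f|\le Mf$ along the path. Bounding the first step and the last incomplete step directly, we obtain

$$h^{-1}\sup_{t\le T}|I^N_t(f,Y)|\le C\sup_{t\le T}Mf(Y_t)+\max_{m<N}\Big|\sum_{k=1}^mD_k\Big|. \tag{9}$$

For each $y$ and almost every $x$,

$$|f(x+\sqrt h\,y)-f(x)|^2\le h|y|^2\int_0^1|\partial f|^2(x+a\sqrt h\,y)\,da.$$

Since $Y_{t_k}$ has a density for $k\ge1$, it follows that

$$\sum_{k=1}^{N-1}\mathbf E|D_k|^2\le\int\!\!\int_0^1\!\!\int|y|^2\sum_{k=1}^{N-1}h\,p_{t_k}(x-x_0-a\sqrt h\,y)\,|\partial f(x)|^2\,dx\,da\,\varpi(dy).$$

The heat kernel satisfies

$$\sum_{k=1}^{N-1}h\,p_{t_k}(x)\le2^{d/2}\int_h^Tp_v(x)\,dv\le C\,\Gamma(|x|\vee\sqrt h).$$

Moreover $|x|\le(1+|y|)\,(|x-a\sqrt h\,y|\vee\sqrt h)$, and $\Gamma(r/c)\le c^d\Gamma(r)$ for $c\ge1$. Therefore

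$$\sum_{k=1}^{N-1}\mathbf E|D_k|^2\le C\,\mathcal E(f)\int|y|^2(1+|y|)^d\,\varpi(dy).$$

By Doob's inequality and (7), the right side of (9) tends to zero in probability as $j\to\infty$, uniformly in $N$. By (7) again, $I(g_j,Y)\to I(g,Y)$ uniformly in probability. The lemma now follows from (F4) applied to $g_j$. ∎

**Lemma 4:** *Suppose that the drift is a bounded, compactly supported $g\in H^1$, and that $x_0$ is regular for $g$. Then the law of $X^N$ converges to that of $X$ in total variation, and $h^{-1}I^N(g,X^N)\Rightarrow I(g,X)$.*

**Proof of Lemma 4:** The law of $X^N$ has density

$$\rho_N=\exp\Big(\int_0^Tg(Y_{\eta(v)})\cdot dY_v-\tfrac12\int_0^T|g(Y_{\eta(v)})|^2dv\Big)$$

with respect to that of $Y$. The density $\rho$ of the law of $X$ is obtained by replacing $\eta(v)$ with $v$. Since $g(Y)$ is continuous, $\rho_N\to\rho$ in probability. By Scheffé's lemma the convergence also holds in $L^1$, which proves the first claim.

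Put

$$\omega^N=Y-x_0-\int_0^\cdot g(Y_{\eta(v)})\,dv,\qquad \omega=Y-x_0-\int_0^\cdot g(Y_v)\,dv.$$

Then $\omega^N\to\omega$ uniformly. For bounded continuous functionals $F_1$ and $F_2$, Lemma 3 gives

$$\begin{aligned}\mathbf E\big[F_1(W)F_2(h^{-1}I^N(g,X^N))\big]&=\mathbf E\big[\rho_NF_1(\omega^N)F_2(h^{-1}I^N(g,Y))\big]\\&\to\mathbf E\big[\rho F_1(\omega)F_2(I(g,Y))\big]=\mathbf E\big[F_1(W)F_2(I(g,X))\big].\end{aligned}$$

This is the second claim. ∎

**Proof of Theorem 1:** Assume first that the drift is a function $g$ as in Lemma 4. Put $E^N=X^N-X$ and

$$H^N_v=\int_0^1\partial g(X_v+aE^N_v)\,da.$$

Each process $X+aE^N$ is a Brownian motion with a drift bounded by $\|g\|_\infty$. By (6), replacing $g$ with $g_j$ changes $H^N$ by at most $C\mathcal E(g-g_j)^{1/2}$ in $L^1(dv\otimes d\mathbf P)$, uniformly in $N$. The same holds for $\partial g(X)$.

Passing to the limit in the mean value formula for $g_j$ gives $g(X^N_v)-g(X_v)=H^N_vE^N_v$ almost everywhere. Hence

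$$E^N_t=\int_0^tH^N_vE^N_v\,dv-I^N_t(g,X^N). \tag{10}$$

By (6), $\int_0^T|H^N_v|\,dv$ is tight. Gronwall's lemma and Lemma 4 then show that $E^N\to0$ uniformly in probability. Approximating $g$ by $g_j$ once more, we find that $H^N\to\partial g(X)$ in $L^1[0,T]$, in probability.

The solution of (10) depends continuously on $(H^N,I^N)\in L^1[0,T]\times C[0,T]$. So $h^{-1}E^N\Rightarrow U$, where

$$U_t=\int_0^t\partial g(X_v)U_v\,dv-I_t(g,X).$$

The process $V=U+\frac12g(X)$ satisfies $V_0=\frac12g(x_0)$ and

$$dV=\partial g(X)\Big[\big(V-\tfrac12g(X)\big)dv-\tfrac1{\sqrt{12}}\,dZ\Big].$$

Variation of constants gives (5). Continuity of $g(X)$ and finiteness of $\int_0^T|\partial g(X_v)|^2dv$ follow from (7) and the equivalence of the laws of $X$ and $Y$.

Now let $b$ be quasi-$H^1$, and take $g_n$ and $O_n$ from Lemma 1(b). Let $\mathcal A_n$ be the set of paths that stay in $\{|x|<n\}\setminus O_n$ on $[0,T]$. Quasi-every $x_0$ is regular for all the $g_n$ and satisfies the conclusion of (F2). For such an $x_0$, equivalence of laws gives

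$$\varepsilon_n=\mathbf P(X\notin\mathcal A_n)\to0.$$

Let $X^{(n)}$ and $X^{(n),N}$ be the solution and the scheme with drift $g_n$. On $\{X\in\mathcal A_n\}$, pathwise uniqueness gives $X^{(n)}=X$, and the two expressions (5) coincide. By the total variation convergence in Lemma 4,

$$\limsup_N\mathbf P(X^{(n),N}\notin\mathcal A_n)\le\varepsilon_n.$$

When $X^{(n),N}\in\mathcal A_n$, we have $X^N=X^{(n),N}$. The errors for $b$ and for $g_n$ therefore agree outside an event of probability at most $2\varepsilon_n+o(1)$. Letting $N\to\infty$ and then $n\to\infty$ proves the theorem.

If $d=1$, sets of capacity zero are empty. If $b\in W^{1,p}_{loc}$ with $p>d\ge2$, take $O_n=\emptyset$ and let $g_n$ be a smooth cutoff times $b$. Every point is then regular by Lemma 1(a). ∎

**Proof of Theorem 2:** By localization we may assume that $b$ has compact support. Let $f$ be bounded and Lipschitz. Apply Lemma 2 on the $k$th step, with $\phi(y)=f(X_{t_k}+\sqrt h\,\hat By)$.

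On that step, $X_v$ differs from $X_{t_k}+\hat B(W_v-W_{t_k})$ by $O(h)$. Putting $\psi(x)=f(x)-\int f(x+\sqrt h\,\hat By)K(y)\,dy$, we get

$$h^{-1}\big(I^N_{t_{k+1}}(f,X)-I^N_{t_k}(f,X)\big)=D_k+\psi(X_{t_{k+1}})-\psi(X_{t_k})+O(h\|\partial f\|_\infty).$$

The $D_k$ are martingale differences with $\mathbf E|D_k|^2\le Ch\|\partial f\|_\infty^2$. Thus

$$h^{-1}\mathbf E\sup_{t\le T}|I^N_t(f,X)|\le C\big(\|f\|_\infty+\|\partial f\|_\infty\big).$$

Approximating $b$ in $C^1$ by smooth functions, we see that (F4) holds for $f=b$ and $y=X$.

The error $E^N=X^N-X$ satisfies

$$E^N_t=\int_0^tH^N_vE^N_{\eta(v)}\,dv-I^N_t(b,X),\qquad H^N_v=\int_0^1\partial b\big(X_{\eta(v)}+aE^N_{\eta(v)}\big)\,da.$$

Since $H^N$ is bounded, Gronwall's lemma shows that $h^{-1}\sup|E^N|$ is tight. Consequently $H^N\to\partial b(X)$ uniformly in probability. Moreover,

$$h^{-1}\sup_v|E^N_v-E^N_{\eta(v)}|\le C\sup_v|X^N_{\eta(v)}-X_v|\to0$$

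in probability. We conclude as after (10). ∎

We turn to the converse. The next lemma is a standard consequence of the transformation of Zvonkin (1974). The use of maximal functions in this setting follows Zhang (2011).

**Lemma 5:** *Let $b$ be bounded with compact support. There are a bi-Lipschitz map $\Phi$ of $\mathbb R^d$ and a function $m\ge1$ with*

$$\sup_{x_0}\mathbf E\int_0^Tm(X_v)^2dv<\infty,$$

*which have the following properties. If $X$ and $X'$ solve (2) with the same Brownian motion, then $V=\Phi(X')-\Phi(X)$ satisfies*

$$dV=\alpha\,dv+\beta\,dW,\qquad|\alpha|+|\beta|\le\big(m(X)+m(X')\big)|V|. \tag{11}$$

*If they start from $x\ne x'$, then for $t\le T$ and $L\ge2$,*

$$\mathbf P\big(|X'_t-X_t|\le|x'-x|/L\big)\le C/\log L. \tag{12}$$

**Proof of Lemma 5:** Let $r=4d$ and $R_\lambda=(\lambda-\frac12\Delta)^{-1}$. The norm of $\partial R_\lambda:L^r\to L^\infty$ tends to zero as $\lambda\to\infty$. For large $\lambda$, the map $\phi\mapsto b+(\partial R_\lambda\phi)b$ is therefore a contraction of $L^r$. Its fixed point $\phi$ gives a function $u=R_\lambda\phi\in W^{2,r}$ with

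$$\lambda u-\tfrac12\Delta u-(\partial u)b=b,\qquad\|\partial u\|_\infty\le\tfrac12.$$

Put $\Phi(x)=x+u(x)$. Itô's formula, justified by mollification and (6), gives

$$d\Phi(X)=\lambda u(X)\,dv+\big(I+\partial u(X)\big)dW.$$

The pointwise inequality of Hajłasz (1996) states that

$$|\partial u(x)-\partial u(y)|\le C|x-y|\big(M(\partial^2u)(x)+M(\partial^2u)(y)\big).$$

This gives (11) with $m=C(1+M(\partial^2u))$. The integral bound on $m$ follows from (F1) and (6), because $P_v|\phi|^4\le Cv^{-1/2}\|\phi\|_r^4$.

Finally, apply Itô's formula to $\log|V|$, stopped before $V$ reaches zero. Its drift and the rate of its quadratic variation are bounded by $C(m(X)+m(X'))^2$. Removing the stopping by Fatou's lemma gives

$$\mathbf E\sup_{t\le T}\big|\log(|V_t|/|V_0|)\big|\le C.$$

Markov's inequality gives (12). ∎

For the rest of the appendix we change the step size. Given an $N$-point estimator $\xi_N$, put $n=4N$, $h=T/n$ and $t_k=kh$. Let $\mathcal S$ be the set of $k\in\{0,\dots,n-1\}$ such that $(t_k,t_{k+1})$ contains no observation time. At most $N$ indices are excluded. Define the probability kernel

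$$\kappa_h=\int_0^16v(1-v)\,p_{hv}\,dv.$$

It satisfies $\int|\partial\kappa_h|\le Ch^{-1/2}$ and $\int|y||\partial\kappa_h(y)|\,dy\le C$.

The next proof uses the coupling of noise of Müller-Gronbach and Yaroslavtseva (2023). We stop the resampling once the two solutions separate, much as in the proof of Lévy's maximal inequality. This keeps every estimate at the scale $h$, however rough the drift is.

**Lemma 6:** *Let $b$ be bounded with compact support. For $L\ge4$ and $Q>0$,*

$$\mathbf P\Big(\sum_{k\in\mathcal S}h\,|\partial(\kappa_h*b)|^2(X_{t_k})>Q\Big)\le\frac{C_L}{Q}+\frac{C}{\log L}+2\,\mathbf P\Big(|\xi_N-X_T|>\frac{\sqrt L\,h}2\Big).$$

**Proof of Lemma 6:** On each step $k\in\mathcal S$, keep the increment of $W$ and replace its Brownian bridge by an independent copy. The result is a Brownian motion $\tilde W$ that agrees with $W$ at all the $t_k$ and at all observation times. Let $\tilde X$ be the solution driven by $\tilde W$. Let $\mathcal H_k$ be generated by $(W,\tilde W)$ on $[0,t_k]$, and put

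$$\tau=\min\{k\le n:\ |\tilde X_{t_k}-X_{t_k}|>Lh\},\qquad\min\emptyset=\infty.$$

*Step 1: the solutions rarely separate.* Let $W^\tau$ follow $\tilde W$ on the steps $k<\tau$ and follow $W$ on the remaining steps. The choice on step $k$ is $\mathcal H_k$-measurable, so $W^\tau$ is a Brownian motion. It has the same observed values as $W$. If $X^\tau$ is the solution it drives, then $\xi_N-X^\tau_T$ has the same law as $\xi_N-X_T$.

On $\{\tau\le n\}$, the solutions $X^\tau$ and $X$ are more than $Lh$ apart at time $t_\tau$, and are driven by the same noise afterwards. By the Markov property and (12), $|X^\tau_T-X_T|>\sqrt L\,h$ except with conditional probability at most $C/\log L$. The triangle inequality gives

$$\mathbf P(\tau\le n)\le\frac C{\log L}+2\,\mathbf P\Big(|\xi_N-X_T|>\frac{\sqrt L\,h}2\Big). \tag{13}$$

*Step 2: before separation the resampling has small variance.* On each interval $[t_k,t_{k+1})$, let $\check X$ solve the SDE driven by $W$, started from $\check X_{t_k}=\tilde X_{t_k}$. For each $v$, $\check X_v$ has the same law as $X_v$.

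The process $V=\Phi(\check X)-\Phi(X)$ starts at zero and satisfies (11) between grid times. At time $t_{k+1}$ it jumps by

$$J_k=\Phi(\tilde X_{t_{k+1}})-\Phi(\check X_{t_{k+1}-}).$$

The two terms have the same law given $\mathcal H_k$, so the $J_k$ are martingale differences. Since $b$ is bounded and the two noises have the same increments over whole steps, $|V|\le C(L+1)h$ up to and including time $t_{\tau\wedge n}$.

The sum $\sum_{k<\tau\wedge n}J_k$ equals $V_{t_{\tau\wedge n}}$ minus the two integrals in (11). The bound on $m$ in Lemma 5 applies to both $X$ and $\check X$. Therefore

$$\mathbf E\sum_{k<\tau\wedge n}|J_k|^2=\mathbf E\Big|\sum_{k<\tau\wedge n}J_k\Big|^2\le C_Lh^2. \tag{14}$$

*Step 3: a lower bound for one step.* Consider a resampled step, shifted to $[0,h]$. Let $X^x$ and $\tilde X^x$ start from $x$ and be driven by $W$ and $\tilde W$. The vector

$$\zeta=h^{-3/2}\int_0^h\Big(W_v-\frac vhW_h\Big)dv$$

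is centered with covariance $I/12$. It is independent of $\tilde W$, and in particular of $W_h$. Hence

$$\mathbf E\big[(X^x_h-\tilde X^x_h)\zeta^\top\big]=\mathbf E\Big[\int_0^hb(X^x_v)\,dv\ \zeta^\top\Big].$$

Remove the drift by Girsanov's theorem. The density differs from one by $O(\sqrt h)$ in $L^2$, and $\zeta$ changes by $O(\sqrt h)$. The last expectation therefore equals

$$\mathbf E\Big[\int_0^hb(x+W_v)\,dv\ \zeta^\top\Big]+O(h^{3/2}),$$

uniformly in $x$. For $0\le a\le1$, the covariance of $\zeta$ with $W_{ha}$ is $\frac12\sqrt h\,a(1-a)I$. By Gaussian integration by parts, the main term is $\frac1{12}h^{3/2}\,\partial(\kappa_h*b)(x)$.

The Cauchy–Schwarz inequality and the bi-Lipschitz property of $\Phi$ now give a constant $c>0$ such that, for $k\in\mathcal S$,

$$\mathbf E\big[|J_k|^2\mid\mathcal H_k\big]\ge c\,h^3|\partial(\kappa_h*b)|^2(\tilde X_{t_k})-Ch^3.$$

Together with (14), this yields

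$$\mathbf E\sum_{k\in\mathcal S,\ k<\tau}h\,|\partial(\kappa_h*b)|^2(\tilde X_{t_k})\le C_L.$$

Combine this with (13) and Markov's inequality, and recall that $\tilde X$ has the same law as $X$. ∎

The next lemma removes the dependence on the grid and on the starting point. In Lemmas 7 and 8, $N$ runs through any infinite set of integers.

**Lemma 7:** *Let $f$ be bounded and Borel, and put $f_N=P_{h/2}(\kappa_h*f)$. Suppose that $\sum_{k\in\mathcal S}h\,|\partial(\kappa_h*f)|^2(Y_{t_k})$ is tight. Then, for every $t>0$, $\int_0^t|\partial f_N|^2(Y'_v)\,dv$ is tight whenever $Y'$ is a Brownian motion started from the uniform law on a ball.*

**Proof of Lemma 7:** For $k\in\mathcal S$ with $k\ge1$, put

$$a_k=h\,|\partial(\kappa_h*f)|^2(Y_{t_k}),\qquad a'_k=\int_{t_{k-1}}^{t_{k-1}+h/2}|\partial f_N|^2(Y_v)\,dv.$$

Set both to zero for other $k$, and note that $a_k\le C$. Jensen's inequality and the bound $p_{v+h/2}\le2^{d/2}p_h$, valid for $0\le v\le h/2$, give

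$$\mathbf E[a'_k\mid\mathcal F_{t_{k-1}}]\le2^{d/2}\,\mathbf E[a_k\mid\mathcal F_{t_{k-1}}],$$

where $(\mathcal F_t)$ is the filtration of $W$. Stopping when the partial sums of $a_k$ first exceed $L$, we obtain

$$\mathbf P\Big(\sum a'_k>Q\Big)\le\mathbf P\Big(\sum a_k>L\Big)+\frac{C(L+1)}Q.$$

So $\sum a'_k$ is tight. At least $N$ indices $k\in\mathcal S$ satisfy $k>N$. Hence there are deterministic sets $\Sigma_N\subset[T/4,T]$, of measure at least $T/8$, such that $\int_{\Sigma_N}|\partial f_N|^2(Y_v)\,dv$ is tight.

Let $s\in[0,T+t]$. The law of $(Y_{v+s})_{v\ge T/4}$ has a density with respect to that of $(Y_v)_{v\ge T/4}$, namely $(p_{s+T/4}/p_{T/4})(Y_{T/4}-x_0)$. These densities are uniformly integrable in $s$. Thus

$$\Lambda_{N,s}=\int_{(\Sigma_N+s)\cap[T,T+t]}|\partial f_N|^2(Y_v)\,dv$$

is tight, uniformly in $N$ and $s$.

Let $\Lambda_N$ be the integral over all of $[T,T+t]$, and put $c=T/(8(T+t))$. We have $\Lambda_{N,s}\le\Lambda_N$. By Fubini's theorem, the average of $\Lambda_{N,s}$ over $s\in[0,T+t]$ is at least $c\Lambda_N$. So $\Lambda_{N,s}\ge c\Lambda_N/2$ for a fraction at least $c/2$ of the values of $s$. It follows that

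$$\mathbf P(\Lambda_N>Q)\le\frac2c\,\sup_s\mathbf P\big(\Lambda_{N,s}>cQ/2\big),$$

and $\Lambda_N$ is tight. The density of $Y_T$ is bounded below on every ball, which gives the claim. ∎

It remains to turn this pathwise bound into a Sobolev bound. The auxiliary function below resembles the test functions used for perforated domains by Dal Maso and Murat (1997).

**Lemma 8:** *Let $f$ be bounded with compact support. Let $f_N$ be smooth and uniformly bounded, with $f_N\to f$ in $L^2$. Suppose that the conclusion of Lemma 7 holds for $f_N$. Then $f$ agrees a.e. with $H^1$ functions outside open sets of arbitrarily small capacity.*

**Proof of Lemma 8:** Let $\mathcal B$ be an open ball containing the support of $f$. Choose $\varphi\in C_c^\infty$ with $0\le\varphi\le1$ and $\varphi=1$ on $\mathcal B$. For $\varepsilon>0$, put $\gamma_N=\varphi|\partial f_N|^2$ and

$$w_N(x)=\mathbf E\int_0^\infty e^{-t}\Big(1-\exp\Big(-\varepsilon\int_0^t\gamma_N(x+W_v)\,dv\Big)\Big)dt.$$

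Then $0\le w_N(x)\le\mathbf Ee^{-\sigma_x}\le1$, where $\sigma_x$ is the time at which $x+W$ hits the support of $\varphi$. This majorant is integrable in $x$. By the tightness assumption, the integral of $w_N$ over any ball tends to zero as $\varepsilon\to0$, uniformly in $N$. Hence

$$\delta(\varepsilon)=\sup_N\int w_N\to0\qquad\text{as }\varepsilon\to0.$$

The Feynman–Kac formula gives $w_N\in H^2$ and

$$\big(1-\tfrac12\Delta\big)w_N=\varepsilon\gamma_N(1-w_N).$$

Integrating this equation against $1$ and against $w_N$, we get

$$\int w_N^2+\tfrac12\int|\partial w_N|^2\le\varepsilon\int\gamma_N(1-w_N)=\int w_N\le\delta(\varepsilon).$$

Thus $\|w_N\|_{H^1}^2\le2\delta(\varepsilon)$ and

$$\int_{\mathcal B}(1-w_N)^2|\partial f_N|^2\le\delta(\varepsilon)/\varepsilon.$$

For fixed $\varepsilon$, the functions $(1-w_N)f_N$ are therefore bounded in $H^1(\mathcal B)$.

Pass to a subsequence along which $w_N\to w$ weakly in $H^1$ and strongly in $L^2_{loc}$. Then $0\le w\le1$ and $\|w\|_{H^1}^2\le2\delta(\varepsilon)$. Also $(1-w)f\in H^1(\mathcal B)$, and this function has compact support in $\mathcal B$. Hence

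$$g=\frac{(1-w)f}{\max(1-w,\,1/2)}$$

belongs to $H^1$. It equals $f$ a.e. outside the open set $\{Mw>1/2\}$. By (F1), that set has capacity at most $C\delta(\varepsilon)$. ∎

**Proof of Theorem 3:** Work along the given subsequence. Fix $\chi\in C_c^\infty$ with $0\le\chi\le1$, and put $f=\chi b$. Let $b_R$ be $b$ times a smooth cutoff equal to one on the ball of radius $R$, with $R$ so large that this ball contains the support of $\chi$. Then $f=\chi b_R$. The bound on $\int|y||\partial\kappa_h(y)|\,dy$ gives

$$|\partial(\kappa_h*f)|\le|\partial(\kappa_h*b_R)|+C_R.$$

The solution with drift $b_R$ equals $X$ outside an event of probability $\varepsilon_R$, where $\varepsilon_R\to0$ as $R\to\infty$. Apply Lemma 6 to $b_R$, with the same estimators $\xi_N$. We obtain

$$\begin{aligned}&\mathbf P\Big(\sum_{k\in\mathcal S}h\,|\partial(\kappa_h*f)|^2(X_{t_k})>2Q+2TC_R^2\Big)\\&\qquad\le3\varepsilon_R+\frac{C_{R,L}}Q+\frac{C'_R}{\log L}+2\,\mathbf P\Big(|\xi_N-X_T|>\frac{\sqrt L\,h}2\Big).\end{aligned}$$

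By hypothesis, $h^{-1}(\xi_N-X_T)$ is tight. Choosing first $R$, then $L$, then $Q$ shows that the sum on the left is tight. It remains tight when $X$ is replaced by $Y$, because their laws are equivalent.

Lemmas 7 and 8 show that $\chi b$ agrees a.e. with $H^1$ functions outside open sets of arbitrarily small capacity. Since $\chi$ can be chosen equal to one on any given ball, $b$ is quasi-$H^1$. ∎

**Proof of Corollaries 1–3:** Corollary 1 is the delta method. The equivalences in Corollary 2 follow from Theorems 1 and 3. Its last statement holds because a subsequence bounded in $L^1$ is tight.

For Corollary 3, let $F(x)=\int_0^xdy/B(y)$ and $G=F^{-1}$. Both maps are $C^1$ and bi-Lipschitz, and $F'$ is Lipschitz. By Itô's formula, $X=F(S)$ solves (2) with

$$b=(A/B-B'/2)\circ G,$$

which has at most linear growth. Composition with $F$ or $G$ preserves $H^1_{loc}$, and it preserves the order in probability of estimation errors. Theorem 1, Corollary 1 and Theorem 3, with $d=1$, give the equivalences. If $A$ is locally Lipschitz, then $A/B\in H^1_{loc}$, which gives the last claim. ∎
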